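# Top scoring pair classifiers: how much worse than a coin toss?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A top scoring pair (TSP) classifier built from $n$ profiles of $G$ genes can predict worse than a coin toss. The known risk bounds limit the damage to $O(\sqrt{\log(G)/n})$. We show that its exact worst-case order is the square of this rate. For the misclassification risk, when $1\ll\log G\ll n$, the constant in front of $\log(G)/n$ lies asymptotically between $0.795$ and $5/6$. For the weighted risk, the order is $\log(G)/(np)$, where $p$ is the probability of the rarer class. Nothing is assumed about the distribution of the profiles. Selecting the pair by leave-one-out cross-validation can bring the square root back. The upper bounds rest on a comparison of Poisson and Gaussian maxima with optimal constants.

**Keywords:** Top scoring pair classifier; Anti-learning; Expected maxima; Cross-validation

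## 1 Introduction

This article determines how far below chance the accuracy of a TSP classifier can fall.

The classifier of Geman *et al.* (2004) looks for the two genes whose ordering best separates two classes, and predicts from that ordering. Denis (2013) showed that it solves a weighted risk minimization problem, and defined a companion for the ordinary misclassification risk. He proved that the two classifiers come within $O(\sqrt{\log(G)/(np)})$ and $O(\sqrt{\log(G)/n})$, respectively, of the best pair.

In Table 2 of that paper, the original classifier has a leave-one-out accuracy of $0.38$ on a medulloblastoma dataset. One such figure proves nothing, but it prompts a question. Can the search through all pairs systematically return a rule that points the wrong way? Performance of this kind is called *anti-learning*. Kowalczyk and Chapelle (2005) analyse it for a special geometry of the data, and Loog *et al.* (2019) show that more data can harm an empirical risk minimizer. We know of no distribution-free bound on anti-learning by TSP classifiers beyond the square-root rates above.

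We prove that TSP classifiers can anti-learn, and that the worst case has order $\log(G)/n$ or $\log(G)/(np)$. The square-root term cancels because the opposite of a pair classifier is again a pair classifier. What remains is due to the skewness of the sampling noise. Genes with rare outlying values achieve this order, with a constant within $5\%$ of our upper bound.

To measure the effect of skewness, we compare Poisson and Gaussian maxima. The closest results are the Gaussian approximations under arbitrary covariance of Lopes and Masini (2026), Chernozhukov *et al.* (2026) and He and Cheng (2026). Their main theorems control the Kolmogorov distance up to unspecified constants. They give no information in the regime that is extremal here, where each of $d$ coordinates receives about $\log d$ jumps. Our proof perturbs a Gaussian functional by an entropy and uses the log-concavity of its partial derivatives. That device is due to He and Cheng (2026). What we add is a treatment of whole jumps, without Taylor remainder, which gives the optimal constants.

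Section 2 sets the framework and reduces the question to one about reflected noise. Section 3 states the bounds for the empirical TSP classifiers, and Section 4 deals with cross-validation. Section 5 states the comparison inequality. Section 6 lists what remains open, and Section 7 contains the proofs.

## 2 General framework

We recall the setting of Denis (2013) in Section 2.1, and introduce the quantities of interest in Section 2.2.

### 2.1 Notations

We observe $n$ independent copies $(X^k,Y^k)$ of $(X,Y)\in\mathbb R^G\times\{0,1\}$, with law $P_0$ and $G\ge3$. Let $p=\min_yP_0(Y=y)>0$. Let $N(y)$ be the number of observations with label $y$, and put $\nu=\min(N(0),N(1))$.

For $J=(i,j)$ with $i<j$, set $Z_J=\mathbf 1\{X_i<X_j\}$. The class $\mathcal F_{\rm pair}$ consists of the rules $Z_J$, the rules $1-Z_J$ and the two constants. It has $G(G-1)+2\le G^2$ elements. The two risks are
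$$R_1(t)=P_0(t(X)\ne Y),\qquad R_2(t)=P_0(t(X)\neq1\mid Y=1)+P_0(t(X)\ne0\mid Y=0).$$
A fair coin has $R_1=1/2$ and $R_2=1$.

The empirical TSP classifier $\widehat\Psi$ for $R_1$ minimizes the number of training errors over $\mathcal F_{\rm pair}$ (Denis, 2013, Equation (11)).

For $R_2$, let $\widehat p_J(y)$ be the mean of $Z_J$ over the observations with label $y$. Put $\widehat\Phi_J=Z_J$ if $\widehat p_J(1)>\widehat p_J(0)$, and $\widehat\Phi_J=1-Z_J$ otherwise. The empirical TSP classifier $\widehat\Phi$ is $\widehat\Phi_J$ for a pair that maximizes $|\widehat p_J(1)-\widehat p_J(0)|$. All our results hold for every way of breaking ties between pairs.

We write $M(m)=\max_am_a$ for the largest coordinate of a vector $m$.

### 2.2 Definition of the anti-learning gaps

We study
$$A_1(n,G)=\sup_{P_0}E\big[R_1(\widehat\Psi)-1/2\big],\qquad A_2(n,G,p)=\sup_{P_0}E\big[(R_2(\widehat\Phi)-1)\mathbf 1\{\nu>0\}\big].$$
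The second supremum is over the laws whose rarer class has probability $p$.

Both classifiers maximize $\mu_t+W_t$ over $t\in\mathcal F_{\rm pair}$, where $\mu_t$ is the advantage of $t$ over a coin and $W_t$ is a centered sampling error. Both $\mu$ and $W$ are *odd*: they change sign when $t$ is replaced by $1-t$.

**Lemma 1.** *If $\mu$ and $W$ are odd and $\widehat t$ maximizes $\mu+W$, then*
$$-\mu_{\widehat t}\le T:=\tfrac12\big(M(\mu-W)-M(\mu+W)\big).$$

*Proof.* Evaluate $\mu-W$ at $1-\widehat t$. This gives
$$M(\mu-W)\ge-\mu_{\widehat t}+W_{\widehat t}=M(\mu+W)-2\mu_{\widehat t}.\qquad\square$$

If $W$ and $-W$ had the same law, we would have $E[T]=0$, and there would be no anti-learning on average. The task is therefore to bound the change in an expected maximum when the noise is reflected.

## 3 Empirical TSP classifiers

Sections 3.1 and 3.2 give finite-sample upper bounds. Section 3.3 shows that they are nearly attained.

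### 3.1 Upper bound for the misclassification risk

**Theorem 1.** *For every $P_0$ and every $n\ge1$,*
$$E\big[R_1(\widehat\Psi)\big]\le\frac12+\frac56\,\frac{\log G}{n}+\frac{2\sqrt{\log G}}{n}.\tag{1}$$
*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$, the risk $R_1(\widehat\Psi)$ exceeds the right-hand side of (1) by at most $\sqrt{2\log(1/\delta)/n}$.*

Even in the deviation bound, the term of order $n^{-1/2}$ does not involve the number of genes.

The proof, in Section 7.3, uses only the size of $\mathcal F_{\rm pair}$ and its stability under $t\mapsto1-t$. It applies to empirical risk minimization over any class of $d$ rules with this stability, and the leading term is then $\frac5{12}\log(d)/n$.

### 3.2 Upper bound for the weighted misclassification risk

**Theorem 2.** *For every $P_0$, on the event $\{\nu>0\}$,*
$$E\big[R_2(\widehat\Phi)\mid Y^1,\dots,Y^n\big]\le1+\min\left\{\frac{9\log G}{\nu},\ \frac56\,\frac{\log G}{\nu}+\frac{\sqrt{2\log G}}{\nu}+\frac1{\sqrt\nu}\right\}.$$
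*In particular, $A_2(n,G,p)\le36\log(G)/(np)$.*

This is the square of the rate in Theorem 2 of Denis (2013). The proof is in Section 7.4.

### 3.3 Sharpness

Let $\theta=1.2564\ldots$ be the positive solution of $e^\theta=1+2\theta$, and let $c_*=1/\theta=0.7959\ldots$

**Theorem 3.** *(i) If $G\to\infty$ and $\log(G)/n\to0$, then*
$$c_*\le\liminf\frac{nA_1(n,G)}{\log G}\le\limsup\frac{nA_1(n,G)}{\log G}\le\frac56.$$

*(ii) If $G\to\infty$ and $\log(G)/(np)\to0$, where $p\in(0,1/2]$ may vary, then*
$$\liminf\frac{np\,A_2(n,G,p)}{\log G}\ge c_*.$$
*If in addition $\log(G)/\sqrt{np}\to\infty$, the corresponding upper limit is at most $5/6$.*

*(iii) When $G$ and $n$ (respectively $G$ and $np$) exceed an absolute constant,*
$$A_1(n,G)\asymp\min\Big(1,\frac{\log G}{n}\Big),\qquad A_2(n,G,p)\asymp\min\Big(1,\frac{\log G}{np}\Big),$$
*with absolute implied constants.*

The lower bounds come from a simple mechanism. In one class, genes take outlying values rarely and independently. In the other class, outliers invert pairs somewhat more often, but they affect many genes at once. Among many independent genes, a few have an unusual number of outliers in the sample. The search finds two of them and attributes the inversion to the wrong class. No pair can compete in the right direction, because a count cannot fall below zero. Section 7.5 gives the details.

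## 4 Cross-validated TSP classifiers

Denis (2013, Section 4) also selects among the rules $\widehat\Phi_J$ by $V$-fold cross-validation, with class weights computed within each validation fold. Let $\widehat\Phi_n$ be this classifier for $V=n$. Each fold then contains one observation, so the selected pair minimizes the number of leave-one-out errors of $\widehat\Phi_J$.

**Theorem 4.** *Fix $p\in(0,1/2)$, and let $G\to\infty$ with $\log(G)/n\to0$. There are laws with $P_0(Y=1)=p$ under which, with probability tending to one,*
$$R_2(\widehat\Phi_n)=1+\frac12\sqrt{\frac{\log G}{np}}.$$

With single-observation folds, the class weights disappear from the choice of the pair but remain in the choice of its orientation. Lemma 1 needs both choices to follow the same criterion. The proof is in Section 7.6.

## 5 Comparison of Poisson and Gaussian maxima

Let $x^1,\dots,x^r\in\mathbb R^d$ satisfy $\max_ax^j_a-\min_ax^j_a\le b$, and let $\lambda_1,\dots,\lambda_r>0$. Take independent Poisson variables $N_j$ with means $\lambda_j$, and set
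$$\Pi=\sum_j(N_j-\lambda_j)x^j.$$
Let $\Gamma$ be centered Gaussian with the same covariance $\Sigma=\sum_j\lambda_jx^j(x^j)^\top$. We call the jumps *two-valued* if the coordinates of each $x^j$ take at most two values.

**Theorem 5.** *For every $m\in\mathbb R^d$,*
$$-3b\log d\ \le\ E[M(m+\Pi)]-E[M(m+\Gamma)]\ \le\ \frac b3\log d.$$
*For two-valued jumps, the lower bound improves to $-\frac b2\log d$. The constants $1/3$ and $1/2$ cannot be reduced, even for two-valued jumps.*

Bernstein's maximal inequality bounds $E[M(\Pi)]$ by $\sqrt{2\max_a\Sigma_{aa}\log d}+\frac b3\log d$ for jumps in $[0,b]^d$. Theorem 5 replaces the first term by the exact Gaussian expected maximum, at no cost in the second.

The vector $-\Pi$ has the same form and the same covariance as $\Pi$. Hence
$$E[M(m-\Pi)]-E[M(m+\Pi)]\le\begin{cases}\frac56\,b\log d&\text{for two-valued jumps,}\\[2pt]\frac{10}3\,b\log d&\text{in general.}\end{cases}\tag{2}$$
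Theorem 5 is proved in Section 7.2.

## 6 Discussion

We have found the exact order of anti-learning for both empirical TSP classifiers, but not the exact constant. We expect it to be $c_*$. The two inequalities that add up to $5/6$ in (2) are each optimal, so closing the gap seems to require a direct comparison of $\Pi$ with $-\Pi$.

For $R_2$, our upper constant $5/6$ needs $\log G\gg\sqrt{np}$, although the order does not. We also leave open the size of anti-learning under cross-validation with a fixed number of folds.

## 7 Proofs

We prove Theorem 5 first, and then Theorems 1 to 4.

### 7.1 Two preliminary lemmas

**Lemma 2.** *Let $U_1,U_2,\dots$ be i.i.d. in $[0,1]^d$ with mean $\alpha$, and let $S_k=\sum_{i\le k}(U_i-\alpha)$. Let $N$ be an independent Poisson variable with mean $n$, and put $L=\log d$. For every $m\in\mathbb R^d$ and either sign,*
$$\big|E[M(m\pm S_N)]-E[M(m\pm S_n)]\big|\le\sqrt L/2.$$

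*Proof.* Replacing $U_i$ by $1-U_i$, it suffices to treat the plus sign. The function $f(k)=E[M(m+S_k)]$ is nondecreasing by Jensen's inequality. Hoeffding's lemma gives
$$E[M(S_k)]\le\sqrt{kL/2}.\tag{3}$$
Thus $f(k)-f(j)\le\sqrt{(k-j)L/2}$ for $0\le j\le k$.

For $1\le j\le k$ we also have $S_k=E[(k/j)S_j\mid S_k]$. Jensen's inequality and (3) then give
$$f(k)\le E[M(m+(k/j)S_j)]\le f(j)+(k-j)\sqrt{L/(2j)}.$$

Use the first bound when $k<n/2$ and the second otherwise. We obtain $|f(k)-f(n)|\le|k-n|\sqrt{L/n}$ for all $k\ge0$. Since $f$ is monotone and $E(N-n)_+=E(n-N)_+\le\sqrt n/2$, the result follows. $\square$

Let $h(s)=s\log s-s+1$.

**Lemma 3.** *Fix $s>1$, let $g\to\infty$ and put $\lambda=\log(g)/h(s)$. Let $K_1,\dots,K_g$ be i.i.d., either Poisson with mean $\lambda$, or binomial $\mathcal B(\ell,q)$ with $q\to0$ and $\ell q/\lambda\to1$. Then $\max_iK_i/\lambda\to s$ in probability.*

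*Proof.* Fix $a>1$ and let $k=\lceil a\lambda\rceil$. Markov's inequality applied to $a^{K_1}$ gives $P(K_1\ge k)\le e^{-\lambda h(a)+o(\lambda)}$. Stirling's formula gives $P(K_1=k)\ge e^{-\lambda h(a)+o(\lambda)}$. In the binomial case, we use here $P(K_1=k)\ge((\ell-k)q)^k(1-q)^\ell/k!$ and $k/\ell\to0$.

Since $h$ increases on $(1,\infty)$, the quantity $gP(K_1\ge k)$ tends to $0$ if $a>s$ and to infinity if $a<s$. $\square$

### 7.2 Proof of Theorem 5

By scaling, we take $b=1$.

**Step 1: the Gaussian functional.** Fix $\varepsilon>0$. For $\tau\in[0,1]$, put
$$\varphi_\tau(m)=E[M(m+\Gamma_\tau)],\qquad\Gamma_\tau\sim\mathcal N(0,\tau\Sigma+\varepsilon^2I).$$
This function is smooth, and convex in $m$. Adding a constant to all coordinates of $m$ adds that constant to $\varphi_\tau(m)$. We have the heat equation
$$\partial_\tau\varphi_\tau=\tfrac12\sum_j\lambda_j(x^j)^\top\nabla^2\varphi_\tau\,x^j.\tag{4}$$
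For fixed $\varepsilon$, each derivative of positive order in $(\tau,m)$ is bounded.

The derivative $\partial_a\varphi_\tau(m)$ is the probability that $m+\Gamma_\tau$ lies in the convex cone where coordinate $a$ is largest. It is positive, and nonincreasing in $m_c$ for $c\ne a$. It is log-concave in $m$, because a convolution of log-concave functions is log-concave (Prékopa, 1973). In particular, the Hessian of $\varphi_\tau$ has nonpositive off-diagonal entries, and its rows sum to zero.

We allow some, but not all, coordinates of $m$ to equal $-\infty$. They are then deleted, and the above applies to the remaining ones.

**Step 2: the entropy perturbation.** For $C>0$, define
$$F^+_\tau(m)=\min_\pi\varphi_\tau(m-C\log\pi),\qquad F^-_\tau(m)=\max_\pi\varphi_\tau(m+C\log\pi),$$
where $\pi$ ranges over probability vectors. The minimum is attained in the interior of the simplex, since the objective tends to infinity at the boundary. The maximum is attained by continuity on the closed simplex.

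Both functions are Lipschitz in $(\tau,m)$. Using $\log\pi\le0$ on one side and the uniform vector on the other,
$$\varphi_\tau-C\log d\le F_\tau^-\le\varphi_\tau\le F^+_\tau\le\varphi_\tau+C\log d.\tag{5}$$

Fix $\tau$, $m$ and one of the two signs, and drop the index $\tau$. Let $\pi$ be optimal, and put $m'=m\mp C\log\pi$ and $H=\nabla^2\varphi(m')$. In expressions involving $m'$, $\pi$ or $H$, vectors are restricted to the support of $\pi$.

Try the probability vector proportional to $\pi_ae^{v_a}$, and use $\log z\le z-1$. For all $x$ and $v$, we get, according to the sign chosen,
$$F^+(m+x)\le\varphi(m'+x-Cv)+C\sum_a\pi_a(e^{v_a}-1),\tag{6}$$
$$F^-(m+x)\ge\varphi(m'+x+Cv)-C\sum_a\pi_a(e^{v_a}-1).\tag{7}$$
Equality holds at $x=v=0$. The first-order condition in $v$ therefore gives $\nabla\varphi(m')=\pi$. In the case of $F^-$, the second-order condition gives
$$H_{aa}\le\pi_a/C.\tag{8}$$
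Finally, the concave function $\log\partial_a\varphi$ lies below its tangent at $m'$:
$$\partial_a\varphi(m'+y)\le\pi_a\exp\big((Hy)_a/\pi_a\big)\quad\text{for all }y.\tag{9}$$

**Step 3: one jump.**

**Lemma 4.** *Let $\max_ax_a-\min_ax_a\le1$, and put $Q(x)=\pi^\top x+\frac12x^\top Hx$.*

*(a) If $C=1/3$, then $F^+(m+x)-F^+(m)\le Q(x)$.*

*(b) If $C=1/2$ and $x$ is two-valued, then $F^-(m+x)-F^-(m)\ge Q(x)$.*

*(c) If $C=3$, then $F^-(m+x)-F^-(m)\ge Q(x)$.*

*Proof.* Each statement is unchanged when a constant is added to all coordinates of $x$. Write $\omega(u)=\int_0^1e^{zu}dz$, so that $u\,\omega(u)=e^u-1$.

*(a)* By translation and continuity, we may assume $x\in(0,1]^d$. The matrix $\operatorname{diag}(\pi)+H/3$ is positive definite. So there is a vector $y$ such that
$$y+u/3=x,\qquad\text{where }u_a=(Hy)_a/\pi_a.$$
We have $u_a\ge0$ at a largest coordinate of $y$, and $u_a\le0$ at a smallest one. Hence $y\in(0,1]^d$.

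Apply (6) with $v=u$, and integrate (9) along the segment from $m'$ to $m'+y$:
$$F^+(m+x)-F^+(m)\le\sum_a\pi_a\Big(y_a+\frac{u_a}3\Big)\omega(u_a)=\sum_a\pi_ax_a\,\omega(u_a).\tag{10}$$
We claim that
$$\omega(u_a)\le1+\frac{u_ax_a}{2y_a}.\tag{11}$$
If $u_a\ge0$, then $0<y_a/x_a\le1-u_a/3$, because $x_a\le1$. Using $(k+1)!\ge2\cdot3^{k-1}$,
$$\omega(u_a)-1=\sum_{k\ge1}\frac{u_a^k}{(k+1)!}\le\frac{u_a}{2(1-u_a/3)}\le\frac{u_ax_a}{2y_a}.$$
If $u_a<0$, then, because $y_a\le1$,
$$\omega(u_a)-1\le\frac{u_a}2+\frac{u_a^2}6\le\frac{u_a}2+\frac{u_a^2}{6y_a}=\frac{u_ax_a}{2y_a}.$$
This proves (11).

The right-hand side of (10) is thus at most $\pi^\top x+\frac12\sum_a(Hy)_ax_a^2/y_a$. We conclude with the discrete Picone identity, which follows by expanding the squares:
$$x^\top Hx-\sum_a(Hy)_a\frac{x_a^2}{y_a}=\sum_{a<c}(-H_{ac})\,y_ay_c\Big(\frac{x_a}{y_a}-\frac{x_c}{y_c}\Big)^2\ge0.$$

*(b)* If $x$ is constant on the support of $\pi$, take $v=0$ in (7). Otherwise we may write $x=-\beta\mathbf 1_B$ there, with $0<\beta\le1$ and $B$ a nonempty proper subset of the support. For $a\in B$, put $k_a=(H\mathbf 1_B)_a/\pi_a$. Then $0\le k_a\le2$ by (8), and $x^\top Hx=\beta^2\sum_{a\in B}\pi_ak_a$.

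Let $w\ge0$ vanish outside $B$. Let $\widehat a$ be the index of the largest coordinate of $m'+\Gamma_\tau$. Let $D$ be the gap between that coordinate and the largest one outside $B$. Subtracting $w$ lowers the maximum by at most $\mathbf 1\{\widehat a\in B\}\min(w_{\widehat a},D)$. For $a\in B$ and $z\ge0$, (9) gives
$$P(\widehat a=a,\ D>z)=\partial_a\varphi(m'-z\mathbf 1_B)\le\pi_ae^{-k_az}.$$
Therefore
$$\varphi(m')-\varphi(m'-w)\le\sum_{a\in B}\pi_a\int_0^{w_a}e^{-k_az}dz.$$
Applying (7) with $v=-2(w-\beta\mathbf 1_B)$ yields
$$F^-(m+x)-F^-(m)-\pi^\top x\ge\sum_{a\in B}\pi_a\left[\beta-\int_0^{w_a}e^{-k_az}dz+\frac{1-e^{-2(w_a-\beta)}}2\right].$$
It remains to make each bracket at least $k_a\beta^2/2$.

If $k_a=2$, let $w_a\to\infty$. The bracket tends to $\beta\ge\beta^2$.

If $k_a<2$, take $w_a=2\beta/(2-k_a)$ and put $u=k_aw_a=2(w_a-\beta)$. The bracket equals $\beta(1-\omega(-u))$. The inequality $\tanh(u/2)\le u/2$ gives $\omega(-u)\le2/(2+u)$. So the bracket is at least
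$$\frac{\beta u}{2+u}=\frac{k_a\beta^2}{2-k_a+k_a\beta}\ge\frac{k_a\beta^2}2.$$

*(c)* Assume $x\in[-1,0]^d$. Put $u_a=(Hx)_a/\pi_a$ and $\psi(u)=e^u-1-u$. Then $\sum_a\pi_au_a=0$, and $|u_a|\le1/3$ by (8).

Let $\rho=\nabla\varphi(m'+x)$, a probability vector. By (9), the numbers $\pi_ae^{u_a}-\rho_a$ are nonnegative, and their sum is $\sum_a\pi_a\psi(u_a)$. Hence
$$\rho^\top u\ge\sum_a\pi_a\big[u_a(e^{u_a}-1)-\psi(u_a)/3\big].$$
By (7) with $v=u$ and the convexity of $\varphi$,
$$F^-(m+x)\ge\varphi(m'+x)+\sum_a\pi_a\big[3u_a(e^{u_a}-1)-4\psi(u_a)\big].$$
Next, use (9), the bounds $-1\le x_a\le0$, and $0\le\psi(zu)\le z\psi(u)$ for $z\in[0,1]$:
$$\varphi(m'+x)-\varphi(m')\ge\sum_a\pi_ax_a\omega(u_a)\ge Q(x)-\tfrac12\sum_a\pi_a\psi(u_a).$$
It now suffices to check that $u(e^u-1)\ge\frac32\psi(u)$ for $|u|\le1/3$. For $u\ge0$, the power series give $u(e^u-1)\ge2\psi(u)$. For $-1/3\le u<0$, we have $u(e^u-1)\ge5u^2/6$ and $\psi(u)\le u^2/2$. $\square$

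**Step 4: summing the jumps.** Let $(\Pi_\tau)$ be the compensated compound Poisson process with jumps $x^j$ at rates $\lambda_j$. We claim that, for $C=1/3$ and uniformly in $m$ and $\tau\in[\delta,1]$,
$$E[F^+_{\tau-\delta}(m+\Pi_\delta)]\le F^+_\tau(m)+O(\delta^2).\tag{12}$$
Take $\pi$, $m'$ and $Q$ as above at $(\tau,m)$, and put $\bar x=\sum_j\lambda_jx^j$. Consider the increment $F^+_{\tau-\delta}(m+\Pi_\delta)-F_\tau^+(m)$.

- With probability $1-O(\delta)$ there is no jump. Keeping the same $\pi$ and using (4), the increment is at most
$$\varphi_{\tau-\delta}(m'-\delta\bar x)-\varphi_\tau(m')=-\delta\sum_j\lambda_jQ(x^j)+O(\delta^2).$$
- With probability $\lambda_j\delta+O(\delta^2)$ there is a single jump, of type $j$. By Lemma 4(a) and the Lipschitz property, the increment is at most $Q(x^j)+O(\delta)$.
- Two or more jumps contribute $O(\delta^2)$ to the expectation, again by the Lipschitz property.

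This proves (12). Iterate it $1/\delta$ times, with $1/\delta$ an integer, and let $\delta\to0$. We get $E[F_0^+(m+\Pi)]\le F_1^+(m)$.

The same argument with reversed inequalities, using Lemma 4(b) or (c), gives $E[F_0^-(m+\Pi)]\ge F_1^-(m)$. Apply (5) and let $\varepsilon\to0$. This proves the stated bounds.

**Step 5: optimality.** Let $m=0$ and $d\to\infty$, and let $e_1,\dots,e_d$ be the coordinate vectors.

First take jumps $e_j$, each with rate $\lambda=\log(d)/h(s)$. Lemma 3 and the nonnegativity of the counts give $E[M(\Pi)]\ge(s-1-o(1))\lambda$. Also $E[M(\Gamma)]\le\sqrt{2\lambda\log d}$. The upper constant is therefore at least $(s-1-\sqrt{2h(s)})/h(s)$, which tends to $1/3$ as $s\downarrow1$.

Next take jumps $-e_j$, each with rate $\frac12\log d$. Then $M(\Pi)\le\frac12\log d$, while $E[M(\Gamma)]=(1+o(1))\log d$. So the lower constant is at least $1/2$. $\square$

### 7.3 Proof of Theorem 1

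Index vectors by $t\in\mathcal F_{\rm pair}$, so that $L=\log d\le2\log G$. In Lemma 2, take $U_k=(\mathbf 1\{t(X^k)=Y^k\})_t$. Put $\mu_t=\alpha_t-1/2=1/2-R_1(t)$ and $W=S_n/n$. These vectors are odd, and $\widehat\Psi$ maximizes $\mu+W$. Let $t^*$ maximize $\mu$, so that $\mu_{t^*}=\|\mu\|_\infty$.

Suppose first that $\|\mu\|_\infty\ge\sqrt{L/(2n)}$. Comparing $\widehat\Psi$ with $t^*$ gives
$$R_1(\widehat\Psi)-1/2\le T':=M(W)-W_{t^*}-\mu_{t^*},$$
and $E[T']\le0$ by (3).

Suppose now that $\|\mu\|_\infty<\sqrt{L/(2n)}$. With $N$ as in Lemma 2, set
$$\Pi=\sum_{k\le N}U_k-n\alpha=S_N+(N-n)\mu+\tfrac12(N-n)\mathbf 1.$$
This vector has the form considered in Section 5, with two-valued jumps and $b=1$. The last term does not affect expected maxima. The middle term changes them by at most $E|N-n|\,\|\mu\|_\infty\le\sqrt{L/2}$. With Lemma 2, we obtain
$$\big|E[M(n\mu\pm\Pi)]-E[M(n\mu\pm S_n)]\big|\le\sqrt{L/2}+\sqrt L/2.$$
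Lemma 1 gives $R_1(\widehat\Psi)-1/2\le T$, and (2) gives
$$E[T]\le\frac{\frac56L+(1+\sqrt2)\sqrt L}{2n}\le\frac56\,\frac{\log G}n+\frac{2\sqrt{\log G}}n.$$
This proves (1).

Changing one observation changes $T$ or $T'$ by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), each exceeds its mean by more than $z$ with probability at most $e^{-nz^2/2}$. The choice between the two cases depends only on $P_0$, so the second statement follows. $\square$

### 7.4 Proof of Theorem 2

Condition on the labels, and write $n_y=N(y)$. For class $y$, apply the notation of Lemma 2 to the vectors $(\mathbf 1\{t(X)=y\})_t$, with mean $\alpha^y$ and centered sums $S^y_k$. Put
$$\mu_t=\alpha^0_t+\alpha^1_t-1=1-R_2(t),\qquad W=S^0_{n_0}/n_0+S^1_{n_1}/n_1.$$
These vectors are odd. Their sum equals $\widehat p_J(1)-\widehat p_J(0)$ at $t=Z_J$, and vanishes at the constants. So $\widehat\Phi$ maximizes $\mu+W$, and $R_2(\widehat\Phi)-1\le T$ by Lemma 1.

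Let $N_0',N_1'$ be independent Poisson variables with means $n_0,n_1$, and set $W'=\sum_yS^y_{N'_y}/n_y$. Apply Lemma 2 to each class in turn, conditionally on the other:
$$\big|E[M(\mu\pm W')]-E[M(\mu\pm W)]\big|\le\sqrt L/\nu.$$
The vector $W'$ has the form considered in Section 5, with $b=2/\nu$. The general case of (2), together with $G\ge3$, gives
$$E[T]\le\frac{10L}{3\nu}+\frac{\sqrt L}\nu\le\frac{9\log G}\nu.$$

For the second bound, let $\Pi=W'+\sum_y(N_y'-n_y)\alpha^y/n_y$. Its jumps are two-valued, with $b=1/\nu$. Since $|\alpha^y_t-1/2|\le1/2$, replacing $W'$ by $\Pi$ changes each expected maximum by at most $\frac12\sum_yn_y^{-1/2}\le\nu^{-1/2}$. The two-valued case of (2) gives
$$E[T]\le\frac{5L}{12\nu}+\frac{\sqrt L}\nu+\frac1{\sqrt\nu}.$$

Finally, $E[\mathbf 1\{\nu>0\}/\nu]\le\sum_yE[2/(N(y)+1)]\le4/(np)$, which gives the bound on $A_2$. $\square$

### 7.5 Proof of Theorem 3

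The upper bounds follow from Theorems 1 and 2 and the boundedness of the risks. For (ii), Chernoff's inequality gives $P(\nu<(1-\eta)np)\le2e^{-\eta^2np/2}$ for each $\eta\in(0,1)$. Hence $E[\mathbf 1\{\nu>0\}/\nu]\le(1+o(1))/(np)$, and the term $\nu^{-1/2}$ contributes $O((np)^{-1/2})$.

**The construction.** Let $g\to\infty$, with $4g\le G$ and $\log(g)/(np)\to0$. Put $s=e^\theta=1+2\theta$, so that $h(s)=\theta(s-2)$. Fix $\eta\in(0,1-2/s)$, and set
$$\lambda=\frac{\log g}{h(s)},\qquad q=\frac\lambda{np},\qquad q'=(1-\eta)sq.$$
Then $\lambda\to\infty$ and $q\to0$. Let $P_0(Y=1)=p$.

Consider a block of genes $1,\dots,2g$. Call gene $i$ *low* if $i\le g$, and *high* otherwise. Its ordinary value is $X_i=i$. As an outlier, it takes the value $i+2g$ if it is low, and $i-2g$ if it is high.

- In class 1, the genes are outliers independently, each with probability $q$.
- In class 0, with probability $q'$ the outliers are exactly the low genes. Otherwise there are none.

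Every gene outside the block has the fixed value $i+7g$.

Say that $J$ is *inverted* when $Z_J=0$. A *mixed* pair, made of a low and a high gene, is inverted exactly when at least one of its genes is an outlier. Any other pair in the block is never inverted in class 0. In class 1, its inversion requires one specified gene to be an outlier: the first gene of a low pair, or the second gene of a high pair. The remaining pairs are never inverted.

For a mixed pair, the rule that predicts 1 upon inversion satisfies
$$R_2(1-Z_J)-1=q'-2q+q^2\ge\big((1-\eta)s-2\big)q.\tag{13}$$
Every pair classifier satisfies $|R_2-1|=O(q)$.

**Inversion counts.** Let $I_J(y)$ count the observations of class $y$ in which $J$ is inverted. Since $N(1)/(np)\to1$ in probability, Lemma 3 applies conditionally on the labels. The largest outlier count in class 1 is thus $s\lambda+o_P(\lambda)$, both among the low genes and among the high genes.

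Select the first maximizing gene in each half. Given the labels and all the counts, the two sets of observations in which these genes are outliers are independent uniform subsets of class 1, of given sizes. Their intersection has conditional mean $O_P(\lambda^2/(np))=o_P(\lambda)$. Therefore
$$\max_{J\text{ mixed}}I_J(1)=2s\lambda+o_P(\lambda),\qquad\max_{J\text{ not mixed}}I_J(1)\le s\lambda+o_P(\lambda).$$
All mixed pairs share the same count $I_J(0)$. It equals $N(0)q'(1+o_P(1))$, because $n(1-p)q'\to\infty$.

**The weighted risk.** Put $D_J=np\,\big(I_J(1)/N(1)-I_J(0)/N(0)\big)$. We have shown that
$$\begin{aligned}\max_{J\text{ mixed}}D_J&=(1+\eta)s\lambda+o_P(\lambda),\\ \max_{J\text{ mixed}}(-D_J)&\le(1-\eta)s\lambda+o_P(\lambda),\\ \max_{J\text{ not mixed}}|D_J|&\le s\lambda+o_P(\lambda).\end{aligned}\tag{14}$$
With probability tending to one, every top scoring pair is therefore mixed and has $D_J>0$. In that case $\widehat\Phi=1-Z_J$. The complementary event contributes $o(q)$ to the expectation. By (13),
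$$A_2(n,G,p)\ge\Big(\frac{(1-\eta)s-2}{h(s)}-o(1)\Big)\frac{\log g}{np}.\tag{15}$$

**The misclassification risk.** Take $p=1/2$. Use genes $2g+1,\dots,4g$ for a second copy of the block, with the two classes exchanged and all values raised by $4g$. Pairs that straddle the two blocks are never inverted.

Now put $D_J=I_J(1)-I_J(0)$. The rule $1-Z_J$ classifies $N(0)+D_J$ observations correctly, and the rule $Z_J$ classifies $N(1)-D_J$ correctly. The constants correspond to $D_J=0$.

The estimates (14) hold for $D_J$ on the first block, and for $-D_J$ on the second. With probability tending to one, $\widehat\Psi$ is therefore either $1-Z_J$ for a mixed pair of the first block, or $Z_J$ for a mixed pair of the second. These rules all have the same risk, and $R_1=R_2/2$ here. Since $q=2\lambda/n$, (13) gives
$$A_1(n,G)\ge\Big(\frac{(1-\eta)s-2}{h(s)}-o(1)\Big)\frac{\log g}{n}.\tag{16}$$

**Conclusion.** As $\eta\to0$, the constant in (15) and (16) tends to $1/\theta$. Taking $g=\lfloor G/4\rfloor$ proves (i) and (ii).

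For (iii), write $n'$ for $n$ or $np$, as appropriate. The bounds (15) and (16) hold along every admissible sequence. So there are absolute constants $g_0$ and $\varepsilon_0>0$ such that the gap is at least $\frac34\log(g)/n'$ whenever $g_0\le g\le G/4$ and $\log g\le\varepsilon_0n'$. It remains to take $g=\min(\lfloor G/4\rfloor,\lfloor e^{\varepsilon_0n'}\rfloor)$. $\square$

### 7.6 Proof of Theorem 4

Put $g=\lfloor G/2\rfloor$ and $\varepsilon=\frac12\sqrt{\log(G)/(np)}$. Let $B_1,\dots,B_g$ be Bernoulli variables. In class 1 they are independent with mean $1/4-\varepsilon$. In class 0 they are all equal, with mean $1/4$.

Set $X_i=-i$, except that genes $2j-1$ and $2j$ exchange their values when $B_j=1$. Then $Z_{(2j-1,2j)}=B_j$, and $Z_J=0$ for all other pairs. Since $R_2(B_j)=1+\varepsilon$, it suffices to show that one of the rules $B_j$ is selected.

Let $r=1/4+p/2<1/2$. By Hoeffding's inequality and a union bound, the training error rates of the rules $B_j$, the rules $1-B_j$ and the constant $1$ are uniformly within $o_P(1)$ of $r$, $1-r$ and $1-p$, respectively.

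Assume $\nu\ge2$, which holds with probability tending to one. Deleting an observation misclassified by $\widehat\Phi_J$ moves $\widehat p_J(1)-\widehat p_J(0)$ weakly in favor of the current orientation. That observation thus remains misclassified, and the leave-one-out error is at least the training error. With probability tending to one, all pairs with $\widehat\Phi_J=1-Z_J$ therefore have leave-one-out error above $1/2$.

On the other hand, if $\widehat p_J(1)-\widehat p_J(0)>1/(\nu-1)$, no deletion changes the orientation. The leave-one-out error is then $r+o_P(1)$. We show that such a pair exists.

For $J=(2j-1,2j)$, the common value of $\widehat p_J(0)$ is $1/4+o_P(\varepsilon)$. Slud's inequality (Slud, 1977) states that, for $q\le1/4$ and an integer $k\in[\ell q,\ell]$,
$$P(\mathcal B(\ell,q)\ge k)\ge P\Big(\mathcal N(0,1)\ge\frac{k-\ell q}{\sqrt{\ell q(1-q)}}\Big).$$
Apply it given the labels, with $\ell=N(1)$, $q=1/4-\varepsilon$ and $k=\lceil\ell(1/4+\varepsilon/10)\rceil$. Each of the $g$ conditionally independent events $\{\widehat p_J(1)\ge1/4+\varepsilon/10\}$ has conditional probability at least $G^{-121/150-o_P(1)}$. So one of them occurs with probability tending to one. Since $1/(\nu-1)=o_P(\varepsilon)$, the corresponding pair has the required margin. $\square$
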